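\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\1}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semi-Bandit Learning for Correlated Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive policies for problems such as Pandora's box, series testing and stochastic submodular cover can be learned from semi-bandit feedback with $\sqrt T$ regret. The general results of this kind assume that the random variables are independent. \emph{Which correlations can be learned at the same rate?} We answer this question with a geometric criterion. A class of distributions of polynomial statistical dimension admits $\mathrm{poly}(n,\log T)\sqrt T$ regret for every stochastic problem if and only if it is \emph{flat}: each Hellinger ball of radius $\epsilon$ lies within about $\epsilon^2$ of a low-dimensional affine space. We require that some feasible policy reveals the whole input, and show that this requirement cannot be dropped.

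We prove that every $d$-dimensional exponential family is flat. This gives $\Ot(d\sqrt T)$ regret for all Markov random fields, with no monotonicity and no bound on the strength of the interactions. The bound is optimal already on trees. For Bayesian networks, we convert any offline $\alpha$-approximation into a polynomial time learner with $\alpha$-regret $\Ot(d^{3/2}\sqrt T)$. On lattices with decaying correlations we recover the $\Ot(\sqrt{nT})$ rate of independent variables. In contrast, a single hidden bit can raise the exponent of $T$ to $2/3$.
\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

In adaptive stochastic optimization, a policy inspects random inputs one at a time and uses what it has seen to decide what to do next. The classical algorithms need the input distribution. \citet{AGNZ} showed how to do without it when the problem is solved repeatedly. For every monotone problem, they turn an offline $\alpha$-approximation into an online algorithm whose $\alpha$-regret grows as $\sqrt T$, although each period reveals only the variables that were probed. Later work made the dependence on the number of variables optimal \citep{Liu25,ZN26,HG26} and, at the expense of running time, removed monotonicity \citep{HKS26}. All of these results assume that the variables are \emph{independent}. This is often the least realistic part of the model, as the following examples illustrate.

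\medskip\noindent{\bf Series testing with common causes.}
We test the components of a system, each at a cost, until we find a faulty one. Components that share a power supply or a manufacturer tend to fail together. So a passed test changes which test should come next.

\medskip\noindent{\bf Pandora's box with related alternatives.}
We pay to inspect alternatives and keep the best one inspected. Neighboring sites and similar products have related values. An inspection is then useful partly for what it says about the boxes that remain closed.

\medskip\noindent{\bf Covering under scenarios.}
We select items until a submodular goal is met, and the set of working items is one of a moderate number of scenarios. Approximation algorithms are known when the scenarios and their probabilities are given \citep{NKN20}. In practice neither may be known.

\medskip
With independent variables, every probe is a sample from one of $n$ marginals, and these marginals determine the value of every policy. With correlation, the unprobed items act as latent variables. Different policies see different joint marginals, there are exponentially many of these, and one may say nothing about another. Two simple approaches remain available. Treating each policy as an arm gives $\sqrt T$ regret with an exponentially large factor. Probing everything for a while and then committing gives a polynomial factor with $T^{2/3}$ regret. Our goal is to determine when the polynomial factor and the rate $\sqrt T$ can be had together.

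\subsection{Problem Setup}

\paragraph{Correlated Stochastic Optimization.}
A \emph{model} $\M$ is a set of distributions on a state space $\Omega$, given by densities with respect to a common $\sigma$-finite measure. We write $p,q$ for the densities of $P,Q$. A state $\omega$ is drawn from some $P\in\M$, and the values $X_1,\ldots,X_n$ of the \emph{items} are generated from $\omega$ by a known, possibly randomized, map. In the main examples $\omega$ is simply the vector of item values.

A \emph{policy} $\sigma$ probes items adaptively and eventually stops. A \emph{problem over $\M$} specifies the items, a set $\cC$ of feasible policies, and an objective that is determined by the policy and the values it has probed. We scale the objective to lie in $[0,1]$ and impose no other condition on it. Let $f(\sigma|P)$ be the expected objective, and let $\OPT(P)=\sup_{\sigma\in\cC}f(\sigma|P)$. Since $f(\sigma|P)$ is the integral of a $[0,1]$-valued function of $\omega$, it extends linearly to signed measures $v$, and
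\begin{equation}\label{eq:lip}
|f(\sigma|v)|\le\|v\|_1 .
\end{equation}
We discuss maximization; minimization is symmetric.

\paragraph{The Online Semi-Bandit Setting.}
The algorithm knows $\M$, the problem and the horizon $T\ge2$, but not the true distribution $P^*\in\M$. In each period $t$ it runs a policy $\sigma^t$ on a fresh input and sees only the items that this policy probes. Its $\alpha$-regret is
\[
\alpha\text{-}R(T)=\alpha\, T\cdot\OPT(P^*)-\E\sum_{t=1}^T f(\sigma^t|P^*).
\]
``Regret'' means $1$-regret. A lower bound asserts that every algorithm incurs the stated regret for some $P^*\in\M$. Unless we say otherwise, problems satisfy the following condition.

\begin{assumption}\label{as:reveal}
There is a feasible \emph{revealing} policy, whose observations determine $\omega$.
\end{assumption}

The revealing policy may have the worst possible objective. Examples are opening every box, testing every component, and rejecting every reward in a prophet inequality.

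\subsection{Main Result and Techniques}

Let $h(P,Q)=(\int(\sqrt p-\sqrt q)^2)^{1/2}$ be the Hellinger distance.

\begin{definition}[Flatness]\label{def:flat}
A model $\M$ is \emph{$D$-flat at scale $\epsilon$} if for every $P\in\M$ there is a linear space $L\subseteq L_1$ of dimension at most $D$ such that
\[
\min_{v\in L}\|Q-P-v\|_1\le\sqrt D\,\epsilon^2
\qquad\text{for all $Q\in\M$ with }h(P,Q)\le\epsilon .
\]
We write $D_T$ for the least positive integer $D$ such that $\M$ is $D$-flat at every scale $\epsilon\ge T^{-1/2}$.
\end{definition}

The space $L=\{0\}$ always gives error $2\epsilon$, so $D_T\le4T$. The content of the definition is that the error is of \emph{second} order in $\epsilon$.

We also need a measure of the size of $\M$. Its \emph{statistical dimension} $\kappa$ is the maximum of $1$ and the VC dimension of the sets $\{p<tq\}$, where $P,Q\in\M$ and $t>0$. This is small for the usual parametric models, including those with latent variables. For instance, if $p(\omega)$ is a polynomial of degree at most $r$ in $d$ parameters for every $\omega$, then $\kappa=O(d\log(2r))$ by Warren's bound on sign patterns \citep[see][]{GJ95}.

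\begin{theorem}[Characterization]\label{thm:main}
Let $\M$ be any model.
\begin{enumerate}
\item[(a)] Every problem over $\M$ has a learning algorithm with regret $\Ot\big(\sqrt{D_T(D_T+\kappa)\,T}\big)$.
\item[(b)] If $D_T>2^{24}$, there are a horizon $T'\le T^2$ and a problem over $\M$ on which every algorithm has regret $\Omega\big(D_T^{1/12}\sqrt{T'}\big)$. The items of this problem are $\omega$ and $O(\log T)$ further bits.
\end{enumerate}
Hence, for models $\M_n$ with $\kappa\le\mathrm{poly}(n)$, a regret bound $\mathrm{poly}(n,\log T)\sqrt T$ holds for all problems if and only if $D_T\le\mathrm{poly}(n,\log T)$.
\end{theorem}

Throughout, $\Ot$ hides factors polylogarithmic in $T$ and the size parameters.

The criterion holds for the standard models of dependence. A \emph{$d$-dimensional exponential family} consists of densities $p_\theta\propto\exp\ip{\theta}{\phi}$, where $\phi:\Omega\to\R^d$ is fixed. Suppose that items take $k$ values. Pairwise Markov random fields on a known graph with $e$ edges have $d\le nk+ek^2$, and on an unknown graph they have $d\le n^2k^2$. Bayesian networks of in-degree $r$ on an unknown graph lie in a family with $d\le(nk)^{r+1}$. Nondegenerate Gaussian vectors have $d=O(n^2)$.

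\begin{theorem}[Exponential families]\label{thm:exp}
Let $\M$ be contained in a $d$-dimensional exponential family or its $L_1$ closure. Every problem over $\M$ has a learning algorithm with regret
\[
\Ot\left(\min\big\{T,\ d^{1/3}T^{2/3},\ d\sqrt T\big\}\right).
\]
The constants do not depend on $\phi$, the base measure or the parameter $\theta$. For all $d\ge2$ and $T$, the bound is optimal up to logarithmic factors, even for tree-structured distributions on $\Theta(d)$ items with at most $16$ values each.
\end{theorem}

\medskip\noindent{\bf Technical Overview.}
After $m$ revealing periods we know $P^*$ to Hellinger distance $\epsilon\approx m^{-1/2}$, ignoring dimension factors. Committing at this point costs $m+T\epsilon$, which leads to $T^{2/3}$. In a flat model we know more: we have a low-dimensional affine space that passes within $\epsilon^2\approx1/m$ of $P^*$. The value of \emph{every} policy is affine on this space, however complicated its decision tree is. What remains is a slightly misspecified linear bandit, and the total regret is about $m+\sqrt T+T/m$.

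Showing that exponential families are flat requires more than a Taylor expansion. Two members at a small Hellinger distance can have arbitrarily distant parameters, and their log-likelihood ratio can be huge on a set that depends on the pair. We use a barycentric spanner of the log-likelihood ratios to find one set of probability $O(d\epsilon^2)$ outside which all of them are $O(\sqrt d)$. We expand outside this set and use Cauchy--Schwarz inside it. Both errors are $O(\sqrt d\,\epsilon^2)$, which is just small enough for the optimal rate.

For the converse, a determinant argument extracts from a non-flat ball many distributions, each detected by one bounded test and by none of the other tests. We encode these tests as parities of a few bits, so that a policy can read only one test in a period. The learner must then search through the tests or pay for many revealing periods.

\subsection{Additional Results and Applications}

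The algorithms above need not run in polynomial time. Our next result gives an efficient offline-to-online reduction for two common descriptions of correlated inputs. In both, $\omega=(X_1,\ldots,X_n)\in[k]^n$.
\begin{itemize}
\item \emph{Bayesian networks.} $P^*$ factorizes along a known directed acyclic graph, and its unknown conditional probability tables have $d$ entries in total. In place of Assumption~\ref{as:reveal}, we only need, for each item, a given feasible policy that always probes that item and its parents.
\item \emph{Scenarios.} $P^*$ is supported on at most $d$ unknown points, and a revealing policy is given.
\end{itemize}

\begin{theorem}[Polynomial time]\label{thm:eff}
In either setting, suppose that a problem has a polynomial time $\alpha$-approximation algorithm for distributions of the given form. Then it has a polynomial time learning algorithm with $\alpha$-regret $\Ot(d^{3/2}\sqrt T)$. For minimization problems, where $\alpha\ge1$, the bound is multiplied by $\alpha$.
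\end{theorem}

Theorem~\ref{thm:exp} shows that correlation on a tree can cost a factor $\sqrt n$ over independence. This cost disappears when correlations decay. The precise conditions are in \S\ref{sec:decay}.

\begin{theorem}[Correlation decay]\label{thm:decay}
Consider pairwise Markov random fields with a bounded alphabet, bounded interactions and strong spatial mixing, on a known graph of polynomial growth. Every problem on these $n$ items has a learning algorithm with regret $\Ot(\sqrt{nT})$.
\end{theorem}

Finally, both a latent variable and the loss of Assumption~\ref{as:reveal} can destroy the guarantee.

\begin{theorem}[Limits]\label{thm:limits}
Consider $n$ items on a known tree, each with at most $16$ values.
\begin{enumerate}
\item[(a)] For mixtures of two tree-structured distributions, there are no constants $a,\delta>0$ for which every problem admits regret $O(n^aT^{2/3-\delta})$.
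\item[(b)] Without Assumption~\ref{as:reveal}, some problems over tree-structured distributions have regret $\Omega(\min\{T,2^{n/3}\})$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Model & Regret & Source\\\hline
Independent items & $\widetilde\Theta(\sqrt{nT})$ & \citet{HKS26}\\
Lattices with correlation decay & $\Ot(\sqrt{nT})$ & Theorem~\ref{thm:decay}\\
All fields on a bounded-degree graph & $\widetilde\Theta(\min\{n^{1/3}T^{2/3},n\sqrt T\})$ & Theorem~\ref{thm:exp}\\
Mixtures of two trees & no $\mathrm{poly}(n)\,T^{2/3-\delta}$ bound & Theorem~\ref{thm:limits}\\\hline
\end{tabular}
\caption{Worst-case regret for $n\le T$ items with $O(1)$ values each.}
\end{table}

The upper bounds have two further features. After their initial sampling phase, the algorithms for Theorems~\ref{thm:main}--\ref{thm:eff} use only the realized objective value. So censored, binary or bandit feedback suffices from then on. Also, after that phase all our algorithms allow an adversary to announce a new feasible set and objective in every period. The benchmark is then each period's own optimum, and the proofs are unchanged. This covers the varying action sets that \citet{AGNZ} ask about. Applications appear in \S\ref{sec:apps}.

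\subsection{Related Work}

For independent items with $k$ values, \citet{AGNZ} obtain $\alpha$-regret $\Ot(n(\sqrt{kT}+k))$ for monotone problems. \citet{Liu25} obtain $\Ot(\sqrt{nT})$ for Pandora's box and prophet inequality, and \citet{ZN26} and \citet{HG26} extend this to strongly monotone problems. \citet{HKS26} obtain the optimal $\Ot(\sqrt{nkT})$ without monotonicity. These papers also treat nonparametric continuous marginals, under conditions on the problem. Their bounds are stronger than ours on product distributions, and their analyses rely on each probe being a sample from a fixed marginal.

Correlation is harmless for combinatorial semi-bandits with linear rewards, where only means matter \citep{KWAS15}. For correlated Pandora's box, \citet{CGTTZ20} and \citet{GT22} give sample-based and online constant-factor guarantees against restricted classes of policies. \citet{BCD20} learn mechanisms for graphical models from full samples, and \citet{LPS24} study prophet inequalities for known Markov random fields. Results for factored MDPs \citep{OVR14} need the parents of each observed variable to be observed as well. We are not aware of an earlier $\mathrm{poly}(n)\sqrt T$ bound for general adaptive probing problems over graphical models.

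The closest algorithmic precedent is \citet{LW23}. They optimize a parametric function by exploring for about $\sqrt T$ rounds and then running a linearized optimistic algorithm, assuming smoothness and local strong convexity. In statistics, localizing and then linearizing goes back to Le Cam. We use the same two phases. Our contributions are to identify the condition under which they work, to prove that this condition is necessary for any algorithm, and to verify it without regularity assumptions. The eluder dimension \citep{RVR13} and the decision-estimation coefficient \citep{FKQR21} measure the difficulty of a model together with a given set of actions. Flatness is a property of the distributions alone.

Our second phase uses linear bandit methods \citep{DHK08,APS11}, their misspecified versions \citep{LSW20}, and Gaussian perturbations as in Thompson sampling \citep{AG13}. Barycentric spanners are due to \citet{AK08}. Hellinger estimation under VC conditions is known \citep{BBS17}. We include a short proof based on likelihood-ratio threshold tests, an idea also used by \citet{PJL24}. The masking in Appendix~\ref{app:lower} is the randomization technique of \citet{Kil88}.

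\subsection{Preliminaries}

We use the standard facts $\|P-Q\|_1\le2h(P,Q)$, $\ h^2\le\KL\le\chi^2$, and $h^2(P^{\otimes m},Q^{\otimes m})\le m\,h^2(P,Q)$, as well as Pinsker's inequality and the chain rule for $\KL$. For infinite $\Omega$ we make the usual measurability assumptions. We write $\|x\|_V=\sqrt{x^\top Vx}$.

The next bound follows from Sauer's lemma and the relative deviation inequalities of Vapnik and Chervonenkis \citep[see][Theorem 5.1]{BBL05}.

\begin{theorem}\label{thm:vc}
Let $\widehat P$ be the empirical distribution of $m$ samples from $P$, and let $\mathcal A$ be a class of sets of VC dimension at most $\kappa$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
\[
\Big|\sqrt{P(A)}-\sqrt{\widehat P(A)}\Big|\le2\sqrt{\frac{\kappa\ln(2m+1)+\ln(8/\delta)}{m}} .
\]
\end{theorem}

\begin{lemma}[Ridge regression]\label{lem:ridge}
For $t\le T$, let $a_t\in\R^D$ and $b_t\in\R$ be determined before a response $y_t\in[0,1]$ is seen, with $\|a_t\|_2\le A$. Fix $\xi^*\in\R^D$, and write the conditional mean of $y_t$ as $b_t+\ip{a_t}{\xi^*}+e_t$. Define
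\[
V_t=I+\sum_{s<t}a_sa_s^\top,\qquad
\widehat\xi_t=V_t^{-1}\sum_{s<t}a_s(y_s-b_s),\qquad
\Gamma=D\ln(1+TA^2).
\]
Then $\sum_{t\le T}\min\{1,\|a_t\|^2_{V_t^{-1}}\}\le2\Gamma$. Moreover, with probability at least $1-\delta$, for all $t\le T$,
\[
\|\widehat\xi_t-\xi^*\|_{V_t}\le\|\xi^*\|_2+\Big(\sum_{s<t}e_s^2\Big)^{1/2}+\sqrt{\Gamma+2\ln(1/\delta)} .
\]
\end{lemma}
\begin{proof}
The first claim is Lemma 11 of \citet{APS11}. Let $\eta_s$ be $y_s$ minus its conditional mean. Then $V_t(\widehat\xi_t-\xi^*)=-\xi^*+\sum_{s<t}a_se_s+\sum_{s<t}a_s\eta_s$. We bound the three terms in the norm $\|\cdot\|_{V_t^{-1}}$. For the first, use $V_t\succeq I$. For the second, use $V_t\succeq\sum_{s<t}a_sa_s^\top$. The third is at most $\sqrt{\Gamma+2\ln(1/\delta)}$ for all $t$, with probability $1-\delta$, by Theorem 1 of \citet{APS11}.
\end{proof}

\section{The Online Framework}\label{sec:framework}

This section proves Theorem~\ref{thm:main}(a) and the upper bound in Theorem~\ref{thm:exp}. Let $D=D_T$. The algorithm first finds a distribution near $P^*$, which we call the center. It then learns a linear correction to the center.

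\paragraph{Computing a center.} The following result is proved in \S\ref{sec:center}.

\begin{theorem}\label{thm:center}
From $m\le T$ samples of $P^*$ one can select $P_0\in\M$ such that, with probability at least $1-1/T$,
\[
h^2(P_0,P^*)\le\epsilon_m^2:=C_0\,\kappa\ln^2(2T)/m .
\]
Here $C_0\ge1$ is a universal constant.
\end{theorem}

\paragraph{The linear model.}
Since $\epsilon_m\ge T^{-1/2}$, Definition~\ref{def:flat} provides a space $L$ for the center $P_0$ and the scale $\epsilon_m$. By Auerbach's lemma, $L$ has a basis $v_1,v_2,\ldots$ with $\|v_j\|_1=1$ in which each coordinate of any $v\in L$ is at most $\|v\|_1$ in absolute value. Pad this basis with zero vectors to length $D$. For each policy define
\[
b_\sigma=f(\sigma|P_0),\qquad
a_\sigma=\big(f(\sigma|v_j)\big)_{j=1}^D,\qquad
\ell(\sigma,\xi)=b_\sigma+\ip{a_\sigma}{\xi}.
\]
By \eqref{eq:lip}, $\|a_\sigma\|_2\le\sqrt D$. Set
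\[
\zeta=\sqrt D\,\epsilon_m^2,\qquad
\Gamma=D\ln(1+TD),\qquad
\beta=4\sqrt D+\zeta\sqrt T+\sqrt{\Gamma+2\ln T}.
\]

\begin{algorithm}[ht]
\caption{\textsc{Localize-then-Linearize}}\label{alg:main}
\begin{algorithmic}[1]
\State run the revealing policy for $m=\lceil\sqrt{D\kappa T}\rceil$ periods, and compute $P_0$ and $L$.
\For{$t=m+1,\ldots,T$}
\State compute $V_t$ and $\widehat\xi_t$ as in Lemma~\ref{lem:ridge}, from the periods $m+1,\ldots,t-1$.
\State choose $\sigma^t\in\cC$ that maximizes $\ell(\sigma,\widehat\xi_t)+\beta\|a_\sigma\|_{V_t^{-1}}$ to within $1/T$.
\State run $\sigma^t$, and record $a_t=a_{\sigma^t}$, $b_t=b_{\sigma^t}$ and the realized objective $y_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $m\ge T$ the bound is trivial. Otherwise, condition on the first $m$ periods and suppose that $h(P_0,P^*)\le\epsilon_m$. Let $v^*$ be a point of $L$ nearest to $P^*-P_0$, and let $\xi^*$ be its coordinate vector. Since $0\in L$, we have $\|v^*\|_1\le2\|P^*-P_0\|_1\le4$, and so $\|\xi^*\|_2\le4\sqrt D$. Flatness and \eqref{eq:lip} give the stability bound
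\begin{equation}\label{eq:stable}
|f(\sigma|P^*)-\ell(\sigma,\xi^*)|\le\zeta\qquad\text{for every policy }\sigma .
\end{equation}
By Lemma~\ref{lem:ridge}, with probability $1-1/T$ we have $\|\widehat\xi_t-\xi^*\|_{V_t}\le\beta$ for all $t$. Suppose that this holds too.

Let $U_t(\sigma)$ be the quantity maximized in period $t$. By \eqref{eq:stable} and Cauchy--Schwarz,
\[
U_t(\sigma)-2\beta\|a_\sigma\|_{V_t^{-1}}-\zeta\ \le\ f(\sigma|P^*)\ \le\ U_t(\sigma)+\zeta .
\]
The regret of a period is also at most $1$. So the regret of period $t$ is at most
\[
2\beta\min\{1,\|a_t\|_{V_t^{-1}}\}+2\zeta+1/T .
\]
We sum over $t$ using Cauchy--Schwarz and Lemma~\ref{lem:ridge}. The two failure events add at most $2$ in expectation. Therefore
\[
R(T)\le m+2\beta\sqrt{2\Gamma T}+2\zeta T+3
= m+\Ot\Big(D\sqrt T+\frac{D\kappa T}{m}\Big).
\]
The choice of $m$ gives the claimed bound.
\end{proof}

The key to Theorem~\ref{thm:exp} is the following lemma, which is proved in \S\ref{sec:flat}.

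\begin{lemma}[Flatness lemma]\label{lem:flat}
Every $d$-dimensional exponential family is $196(d+1)$-flat at every scale.
\end{lemma}

\subsection{Completing the Upper Bound in Theorem~\ref{thm:exp}}

In an exponential family, each set $\{p<tq\}$ is the preimage under $\phi$ of a halfspace of $\R^d$. So $\kappa\le d+1$. Lemma~\ref{lem:flat} and Theorem~\ref{thm:main}(a) now give regret $\Ot(d\sqrt T)$.

Alternatively, we can compute $P_0$ and commit to a policy that is optimal for $P_0$ to within $1/T$. By \eqref{eq:lip}, this has regret $O(m+T\epsilon_m)$. For $m=\lceil d^{1/3}T^{2/3}\rceil$ this is $\Ot(d^{1/3}T^{2/3})$. We run whichever algorithm has the better bound.

For a fixed algorithm and horizon, the regret is continuous in $P^*$ in the $L_1$ norm. So the bounds extend to the closure of the family, which includes graphical models with zero entries. The lower bound is proved in Appendix~\ref{app:lower}.

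\subsection{Proving the Flatness Lemma}\label{sec:flat}

Fix $P$ and $\epsilon$, and let $r=d+1$. All expectations here are under $P$. Every $Q$ in the family has $q=e^up$, where $u$ lies in the span of $1,\phi_1,\ldots,\phi_d$. Let $\mathcal B$ be the set of those $u$ for which $h(P,Q)\le\epsilon$. Then
\begin{equation}\label{eq:ball}
\E\big[(e^{u/2}-1)^2\big]\le\epsilon^2\qquad\text{for all }u\in\mathcal B .
\end{equation}
We will find a single function $w:\Omega\to[0,1]$ such that
\begin{equation}\label{eq:w}
\E\,|e^u-1-uw|\le14\sqrt r\,\epsilon^2\qquad\text{for all }u\in\mathcal B .
\end{equation}
This proves the lemma, because the functions $uwp$ with $u\in\mathcal B$ are then integrable and span a space of dimension at most $r$.

\paragraph{Two scalar inequalities.}
For real $t$, let $y=e^{t/2}-1$. For every $R\ge1$,
\begin{equation}\label{eq:scalar}
\min\{t^2,1\}\le7y^2,\qquad\text{and}\qquad 0\le e^t-1-t\le7Ry^2\ \text{ if }t\ge-R .
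\end{equation}
The first inequality holds because $|y|\ge(1-e^{-1/2})\min\{|t|,1\}$. For the second, suppose first that $t\ge0$. Then $e^t-1=2y+y^2$ and $t=2\ln(1+y)\ge2y-y^2$, so $e^t-1-t\le2y^2$. If $-R\le t<0$, then $e^t-1-t\le\min\{t^2,|t|\}\le R\min\{t^2,1\}$, and the first inequality applies.

\paragraph{A common set for finitely many distributions.}
Let $\mathcal F\subseteq\mathcal B$ be finite. Among the bases of $\mathrm{span}(\mathcal F)$ that consist of elements of $\mathcal F$, take one, $u_1,\ldots,u_s$, of maximum absolute determinant. Here $s\le r$. By Cramer's rule, every $u\in\mathcal F$ equals $\sum_jc_ju_j$ with all $|c_j|\le1$. Define
\[
G=\Big\{\omega:\ \sum_{j=1}^su_j(\omega)^2\le1\Big\}.
\]
By \eqref{eq:ball} and \eqref{eq:scalar},
\[
P(G^c)\le\sum_{j=1}^s\E\min\{u_j^2,1\}\le7r\epsilon^2 .
\]
Fix $u\in\mathcal F$ and let $y=e^{u/2}-1$. On $G$ we have $|u|\le\sqrt r$ by Cauchy--Schwarz. So \eqref{eq:ball} and \eqref{eq:scalar} give
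\[
\E\big[|e^u-1-u|\,\1_G\big]\le7\sqrt r\,\epsilon^2 .
\]
Outside $G$ we use $|e^u-1|\le2|y|+y^2$ and Cauchy--Schwarz:
\[
\E\big[|e^u-1|\,\1_{G^c}\big]\le2\epsilon\sqrt{P(G^c)}+\epsilon^2\le(2\sqrt{7r}+1)\,\epsilon^2\le7\sqrt r\,\epsilon^2 .
\]
Hence $w=\1_G$ satisfies \eqref{eq:w} for all $u\in\mathcal F$.

\paragraph{Passing to the whole ball.}
For $u\in\mathcal B$, let $W_u\subseteq L_2(P)$ be the set of $[0,1]$-valued functions $w$ that satisfy \eqref{eq:w} for this $u$. It is convex and bounded, and it is closed by Fatou's lemma. So it is weakly compact. We have just shown that any finitely many of the sets $W_u$ intersect. Therefore all of them intersect, which proves \eqref{eq:w} and Lemma~\ref{lem:flat}.

\subsection{Calculating the Center}\label{sec:center}

We now prove Theorem~\ref{thm:center}. Let $\mathcal A$ be the class of sets $\{p<tq\}$. Let $\tau$ be the right-hand side in Theorem~\ref{thm:vc} with $\delta=1/T$. Choose any $P_0\in\M$ such that $|\sqrt{P_0(A)}-\sqrt{\widehat P(A)}|\le\tau$ for all $A\in\mathcal A$; if there is none, choose $P_0$ arbitrarily. With probability $1-1/T$, the distribution $P^*$ passes this test. In that case
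\[
\big|\sqrt{P_0(A)}-\sqrt{P^*(A)}\big|\le2\tau\qquad\text{for all }A\in\mathcal A .
\]
Let $(P,Q)$ be either ordering of the pair $P_0,P^*$. For $0<z<1$, let $A_z=\{p<(1-z)^2q\}$. Then $\sqrt{P(A_z)}\le(1-z)\sqrt{Q(A_z)}$, and so $z\sqrt{Q(A_z)}\le2\tau$. It follows that
\[
\int_{q>p}(\sqrt q-\sqrt p)^2=\int_0^12z\,Q(A_z)\,dz
\le\int_0^12z\min\{1,4\tau^2/z^2\}\,dz\le4\tau^2(1+\ln m),
\]
where the last step uses $4\tau^2\ge1/m$. Adding the two orderings gives $h^2(P_0,P^*)\le8\tau^2(1+\ln m)$, which is at most $\epsilon_m^2$ for a suitable $C_0$.

\section{Necessity of Flatness}

This section proves Theorem~\ref{thm:main}(b). We need a lower bound for bandits with a revealing action, and a way to extract such a bandit from a ball that is not flat.

\subsection{Bandits with a Revealing Policy}

\begin{lemma}\label{lem:needle}
Let $K\ge16$ and $0<\Delta\le\min\{1/4,\ \sqrt{K/T}/32\}$. Let $P,Q_1,\ldots,Q_K$ satisfy $h(P,Q_i)\le\epsilon$ for all $i$. Consider a problem whose policies are a revealing policy with objective $0$ and $K$ ``arms'' with objectives in $\{0,1\}$. Suppose that:
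\begin{itemize}
\item arm $i$ has mean $\frac12+\Delta$ under $Q_i$, and mean $\frac12$ under $P$ and every other $Q_j$;
\item given its objective value, the observation of an arm has the same law under all these distributions.
\end{itemize}
Then every algorithm has regret $\Omega(\min\{\Delta T,\epsilon^{-2}\})$.
\end{lemma}
\begin{proof}
Let $N_0$ be the number of revealing periods and $N_i$ the number of plays of arm $i$. Let $m=\lfloor1/(64\epsilon^2)\rfloor$. If $N_0>m$ with probability at least $1/4$ under $P$, then the regret under $P$ is at least $(m+1)/8=\Omega(\epsilon^{-2})$.

Otherwise, choose $i$ with $\E_P[N_i]\le T/K$. Under $P$, the event $E=\{N_0\le m,\ N_i\le T/2\}$ has probability at least $\frac34-\frac2K\ge\frac58$. We pass from $P$ to $Q_i$ in two steps.

First change only the mean of arm $i$ to $\frac12+\Delta$. By the chain rule, the divergence between the laws of the two runs is at most $4\Delta^2T/K\le1/256$. By Pinsker's inequality, the probability of $E$ changes by less than $1/8$.

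Next change the law of the revealed states to $Q_i$. We may draw these states in advance, and $E$ depends only on the first $m$ of them. So its probability changes by at most $\sqrt m\,\epsilon\le1/8$.

Thus $E$ has probability at least $3/8$ under $Q_i$, and the regret under $Q_i$ is at least $3\Delta T/16$.
\end{proof}

\subsection{Extracting Tests}

The next lemma uses the maximal determinant method behind Auerbach's lemma.

\begin{lemma}\label{lem:tests}
Let $\mathcal B\subseteq L_1$ be bounded. Suppose that every subspace of dimension less than $K$ is at distance more than $\gamma>0$ from some point of $\mathcal B$. Then there are $v_1,\ldots,v_K\in\mathcal B$ and functions $g_1,\ldots,g_K:\Omega\to[-1,1]$ such that
\[
\int g_jv_i=\frac{\gamma}{2K}\,\1[i=j]\qquad\text{for all }i,j .
\]
\end{lemma}
\begin{proof}
Let $M_r$ be the supremum of $|\det(\int\varphi_lv_i)_{l,i\le r}|$ over $v_i\in\mathcal B$ and $\varphi_l:\Omega\to[-1,1]$, and let $M_0=1$. These numbers are finite.

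We claim that $M_r\ge\gamma M_{r-1}$ for $1\le r\le K$. Given the first $r-1$ points and functions, choose $v_r\in\mathcal B$ at distance more than $\gamma$ from the span of $v_1,\ldots,v_{r-1}$. By Hahn--Banach, some $\varphi_r:\Omega\to[-1,1]$ integrates to zero against this span and has $\int\varphi_rv_r>\gamma$. Expanding the determinant along its last row proves the claim.

In partic $M_K>0$. Choose points and functions whose matrix $A_{li}=\int\varphi_lv_i$ has $|\det A|\ge M_K/2$. By the cofactor formula, every entry of $A^{-1}$ has absolute value at most $2M_{K-1}/M_K\le2/\gamma$. The functions $g_j=\frac{\gamma}{2K}\sum_l(A^{-1})_{jl}\,\varphi_l$ have the required properties.
\end{proof}

\subsection{Overall Regret}

Let $D=D_T-1\ge2^{24}$. The model is not $D$-flat at some scale $\epsilon\ge T^{-1/2}$. Let $P$ be a center where the definition fails, and let $\gamma=\sqrt D\,\epsilon^2$. Taking $L=\{0\}$ shows that $\gamma<\min\{2,2\epsilon\}$, so $\epsilon^2<4/D$.

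Let $K=2^s$ be the largest power of two with $K^6\le D$. Then $K\ge16$, $K=\Theta(D_T^{1/6})$ and $s=O(\log T)$. Lemma~\ref{lem:tests}, applied to $\{Q-P:Q\in\M,\ h(P,Q)\le\epsilon\}$, gives distributions $Q_1,\ldots,Q_K$ and tests $g_1,\ldots,g_K$. Set
\[
T'=\Big\lfloor\frac1{K\epsilon^4}\Big\rfloor,\qquad
\Delta=\frac1{32}\sqrt{\frac K{T'}},\qquad
\lambda=\frac{8K^2\Delta}{\gamma}.
\]
Since $1/(K\epsilon^4)>D^2/(16K)\ge1$, we have $1/(2K\epsilon^4)\le T'\le T^2$. Hence $\Delta\le K\epsilon^2/8\le\gamma/(8K^2)$. This gives $\lambda\le1$ and $\Delta\le1/4$.

\paragraph{The items.}
One item is $\omega$. The others are $s$ pairs of signs $x_{l,0},x_{l,1}\in\{\pm1\}$. Identify $[K]$ with $\{0,1\}^s$, and let $\chi_j(x)=\prod_lx_{l,j_l}$. Given $\omega$, the signs have the following density with respect to the uniform distribution:
\[
1+\frac{\lambda}{2K}\sum_{j\in[K]}\big(g_j(\omega)-\E_P[g_j]\big)\,\chi_j(x).
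\]
This expression is nonnegative and has average $1$.

\paragraph{The policies.}
The revealing policy probes $\omega$ and earns $0$. Arm $j$ probes $x_{l,j_l}$ for each $l$ and earns $(1+\chi_j)/2$. Every $\chi_{j'}$ with $j'\ne j$ involves a sign that arm $j$ does not probe, so it averages out. Hence the observation of arm $j$ has density $1$ under $P$, and density $1+2\Delta\,\1[i=j]\,\chi_j$ under $Q_i$.

Lemma~\ref{lem:needle} therefore applies with horizon $T'$. We have $\Delta T'=\sqrt{KT'}/32$ and $\epsilon^{-2}\ge\sqrt{KT'}$. So the regret is $\Omega(\sqrt{KT'})$, which proves Theorem~\ref{thm:main}(b).

\section{Learning with an Approximation Algorithm}

We now prove Theorem~\ref{thm:eff}. Let $\ALG$ be the offline algorithm; its policies can be executed in polynomial time. The maximization in Algorithm~\ref{alg:main} is not an instance of the offline problem, and the points of an affine space need not be legal inputs to $\ALG$. So we need a map from the affine space back into the model.

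\begin{definition}[Chart]
A \emph{chart} of radius $\rho$ and error $\zeta$ consists of a distribution $P_0$, a function $\psi:\Omega\to[-2,2]^d$, and a legal input $P_\xi$ to $\ALG$ for every $\xi\in\R^d$. With $\bar P_\xi=(1+\ip{\xi}{\psi})P_0$, we require:
\begin{enumerate}
\item[(C1)] $\|P^*-\bar P_{\xi^*}\|_1\le\zeta$ for some $\xi^*$ with $\|\xi^*\|_2\le\rho$;
\item[(C2)] $\|P_\xi-\bar P_\xi\|_1\le\zeta(1+\|\xi\|_\infty^2)$ for all $\xi\in\R^d$.
\end{enumerate}
Sampling from $P_0$, evaluating $\psi$ and constructing $P_\xi$ must take polynomial time.
\end{definition}

\begin{theorem}[Sampling]\label{thm:chart}
For Bayesian networks and for scenarios, and for any $m\ge1$, an efficient algorithm uses at most $dm$ periods and with probability $1-1/T$ returns a chart with known parameters $\rho=\Ot(\sqrt d)$ and $\zeta=\Ot(d/m)$.
\end{theorem}

\subsection{Sampling Algorithms}

Let $\Lambda=\ln(4dT)$. By Bernstein's inequality, a binomial variable $N$ satisfies $|N-\E N|\le\sqrt{2\Lambda\E N}+\Lambda$ with probability at least $1-2e^{-\Lambda}$. This implies
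\begin{equation}\label{eq:bin}
\E N\le4\Lambda(N+1)\qquad\text{and}\qquad|N-\E N|\le4\Lambda\sqrt{N+1}.
\end{equation}
We apply \eqref{eq:bin} to at most $2d$ counts. It holds for all of them with probability $1-1/T$, and we assume this event below.

\paragraph{Scenarios.}
Run the revealing policy $m$ times. Let $N_\omega$ be the count of $\omega$, and let $P_0$ be the empirical distribution. For each observed $\omega$, put $\psi_\omega(x)=(\1[x=\omega]-P_0(\omega))/\sqrt{N_\omega}$; any remaining coordinates of $\psi$ are zero. Let $P_\xi$ be the normalized positive part of $\bar P_\xi$.

The function $g=\ip{\xi}{\psi}$ has mean zero under $P_0$, and its variance is at most $\|\xi\|_2^2/m\le d\|\xi\|_\infty^2/m$. The negative part of $1+g$ is at most $g^2/4$. The distance $\|P_\xi-\bar P_\xi\|_1$ is at most twice the negative mass of $\bar P_\xi$. This proves (C2).

For (C1), let $\xi^*_\omega=(mP^*(\omega)-N_\omega)/\sqrt{N_\omega}$. By \eqref{eq:bin}, $|\xi^*_\omega|\le6\Lambda$, and the unobserved scenarios have total mass $\nu\le4\Lambda d/m$. On the observed scenarios, $\bar P_{\xi^*}=P^*+\nu P_0$. So $\|P^*-\bar P_{\xi^*}\|_1=2\nu$.

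\paragraph{Bayesian networks.}
Number the items in topological order. A \emph{row} $r$ is an item together with an assignment to its parents, so there are $d/k$ rows. Let $r_i(x)$ be the row of item $i$ selected by $x$. Let $\pi_r$ be the probability of selecting $r$ under $P^*$, and let $\theta^*_r$ be the conditional distribution in that row.

For each item, spend $m$ periods probing it and its parents. Among these periods, let $N_r$ count the occurrences of its row $r$, and let $N_{rj}$ count those with outcome $j$. We apply \eqref{eq:bin} to $N_r$, and to $N_{rj}$ conditionally on $N_r$. Let $P_0$ be the network with tables $\theta^0$, where
\[
\theta^0_{rj}=\frac{N_{rj}+1}{N_r+k},\qquad\text{and put}\qquad
c_r=\frac{k}{N_r+1},\qquad c(x)=\sum_{i=1}^nc_{r_i(x)} .
\]
Call a row \emph{frequent} if $c_r\le1$. In a frequent row, \eqref{eq:bin} gives $k\theta^*_{rj}\le(N_r+1)\theta^*_{rj}\le5\Lambda(N_{rj}+1)$. Hence
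\begin{equation}\label{eq:chi}
\chi^2(\theta^*_r\|\theta^0_r)
\le\frac3{N_r+k}\sum_j\frac{(N_r\theta^*_{rj}-N_{rj})^2+(k\theta^*_{rj})^2+1}{N_{rj}+1}
\le\frac{66\Lambda^2k}{N_r+k}.
\end{equation}
In any other row, $\theta^0_{rj}\ge1/(2k)$, so $\KL(\theta^*_r\|\theta^0_r)\le\ln(2k)\le\Lambda c_r$. Thus every row has $\KL(\theta^*_r\|\theta^0_r)\le66\Lambda^2c_r$.

By \eqref{eq:bin}, $\E_{P^*}[c]=\sum_r\pi_rc_r\le4\Lambda d/m$. The chain rule then gives $h^2(P^*,P_0)\le\KL(P^*\|P_0)=O(\Lambda^3d/m)$. Using $p_0\le2p^*+2(\sqrt{p_0}-\sqrt{p^*})^2$, we obtain
\begin{equation}\label{eq:mu}
\mu:=\E_{P_0}\min\{1,c\}\le2\,\E_{P^*}[c]+2h^2(P^*,P_0)=O(\Lambda^3d/m).
\end{equation}

For $\xi\in\R^d$, define
\[
g_{rj}=\frac{\xi_{rj}}{\sqrt{N_{rj}+1}}-\sum_l\theta^0_{rl}\frac{\xi_{rl}}{\sqrt{N_{rl}+1}},
\qquad
v_r=\sum_j\theta^0_{rj}\,g_{rj}^2\le\frac{\|\xi_r\|_2^2}{N_r+k}.
\]
Each $g_r$ has mean zero under $\theta^0_r$. So $\theta^0_{rj}(1+g_{rj})^2/(1+v_r)$ is a valid table, and we let $P_\xi$ be the network with these tables.

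A sample from $P_0$ may pass through many poorly estimated rows. We therefore stop the linear term once too much uncertainty has accumulated. Let
\[
I_i(x)=\1\Big[\sum_{l\le i}c_{r_l(x)}\le1\Big],\qquad
S(x)=\sum_{i=1}^nI_i(x)\,g_{r_i(x),x_i}.
\]
Note that $I_i(x)$ and $r_i(x)$ depend only on $x_1,\ldots,x_{i-1}$. As $S$ is linear in $\xi$, the identity $2S=\ip{\xi}{\psi}$ defines $\psi$, and its coordinates lie in $[-2,2]$. We verify (C1) and (C2) next.

\subsection{Stability Lemma}

\begin{lemma}[Second-order stability]\label{lem:stable}
Fix $\xi$, and suppose that $v_r\le\lambda c_r$ in all frequent rows. If a network $Q$ has the same tables as $P_\xi$ in all frequent rows, then $\|Q-\bar P_\xi\|_1\le(20\lambda+4)\mu$.
\end{lemma}
\begin{proof}
All expectations are under $P_0$, which has full support. Let
\[
Z=q/p_0,\qquad W=\sum_iI_i\,g_{r_i,x_i}^2,\qquad U=\sum_iI_i\,v_{r_i}.
\]
The terms of $S$ are martingale differences, and $\sum_iI_ic_{r_i}\le\min\{1,c\}$. Hence
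\[
\E S=0,\qquad\E S^2=\E W=\E U\le\lambda\mu .
\]
We bound $1+2S-Z$ from above in two cases.
\begin{itemize}
\item Suppose that $c(x)\le1$ and $W\le1/4$. Then all rows selected by $x$ are frequent, all $I_i$ equal $1$, and all $|g_{r_i,x_i}|\le1/2$. We have $\ln(1+g)\ge g-g^2$ for $|g|\le1/2$, and $\ln(1+v)\le v$. So $Z-1\ge\ln Z\ge2S-2W-U$.
\item Otherwise, $1+2S-Z\le2+S^2\le S^2+8W+2\cdot\1[c>1]$.
\end{itemize}
In both cases $(1+2S-Z)^+\le S^2+8W+U+2\cdot\1[c>1]$, whose expectation is at most $(10\lambda+2)\mu$. Since $1+2S-Z$ has mean zero, its $L_1$ norm is twice the expectation of its positive part.
\end{proof}

Condition (C2) follows from \eqref{eq:mu} and the lemma with $Q=P_\xi$ and $\lambda=\|\xi\|_\infty^2$.

For (C1), consider a frequent row and put
\[
B_r=\sum_j\sqrt{\theta^*_{rj}\theta^0_{rj}},\qquad
g_{rj}=\frac1{B_r}\sqrt{\frac{\theta^*_{rj}}{\theta^0_{rj}}}-1,\qquad
\xi^*_{rj}=g_{rj}\sqrt{N_{rj}+1}.
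\]
In the other rows put $\xi^*_r=0$. The vector $g_r$ has mean zero under $\theta^0_r$, so it is indeed the vector associated with $\xi^*$. Its variance is $v_r=B_r^{-2}-1$, and the resulting table is exactly $\theta^*_r$. Jensen's inequality gives
\[
B_r=\E_{\theta^*_r}\big[(\theta^*_r/\theta^0_r)^{-1/2}\big]\ge\big(1+\chi^2(\theta^*_r\|\theta^0_r)\big)^{-1/2}.
\]
By \eqref{eq:chi}, we get $v_r\le66\Lambda^2c_r$ and $\|\xi^*_r\|_2^2=(N_r+k)v_r\le66\Lambda^2k$. So $\|\xi^*\|_2^2\le66\Lambda^2d$. The lemma with $Q=P^*$ and $\lambda=66\Lambda^2$ gives error $O(\Lambda^5d/m)$. This completes the proof of Theorem~\ref{thm:chart}.

\subsection{Overall Regret}

Build a chart with $m=\lceil\sqrt{dT}\rceil$. This takes $O(d^{3/2}\sqrt T)$ periods and gives $\zeta=\Ot(\sqrt{d/T})$. Put $b_\sigma=f(\sigma|P_0)$ and $a_\sigma=(f(\sigma|\psi_jP_0))_{j\le d}$. Then $\|a_\sigma\|_2\le2\sqrt d$ and
\[
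\ell(\sigma,\xi):=b_\sigma+\ip{a_\sigma}{\xi}=f(\sigma|\bar P_\xi).
\]
Maintain $V_t$ and $\widehat\xi_t$ as in Algorithm~\ref{alg:main}. By (C1) and Lemma~\ref{lem:ridge}, there is a known $\beta=\Ot(\sqrt d)$ such that $\|\widehat\xi_t-\xi^*\|_{V_t}\le\beta$ for all $t$, with probability $1-1/T$.

In period $t$, draw $J=\lceil13\ln T\rceil$ independent standard Gaussian vectors $z_j\in\R^d$, and compute
\[
\xi^j=\widehat\xi_t+\beta V_t^{-1/2}z_j,\qquad\sigma_j=\ALG(P_{\xi^j}).
\]
Run the policy $\sigma_j$ for which $\ell(\sigma_j,\xi^j)$ is largest.

\paragraph{Bounding the regret of one period.}
Let $\sigma^*$ be optimal for $P^*$. With probability $1-O(T^{-2})$, both of the following hold.
\begin{itemize}
\item All coordinates of all $z_j$ and $V_t^{-1/2}z_j$ are $\Ot(1)$, since each is a centered Gaussian of variance at most $1$. Hence $\|\xi^j-\xi^*\|_{V_t}=\Ot(d)$ and $\|\xi^j\|_\infty=\Ot(\sqrt d)$ for all $j$. The error in (C2) at every $\xi^j$ is then at most some $\zeta'=\Ot(d^{3/2}/\sqrt T)$.
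\item Some $j$ has $\ip{a_{\sigma^*}}{V_t^{-1/2}z_j}\ge\|a_{\sigma^*}\|_{V_t^{-1}}$, since each $j$ does so with probability more than $0.15$. For this $j$, we have $\ell(\sigma^*,\xi^j)\ge\ell(\sigma^*,\xi^*)$.
\end{itemize}
For that index $j$, the guarantee of $\ALG$ and conditions (C1) and (C2) give
\[
\ell(\sigma_j,\xi^j)\ge\alpha f(\sigma^*|P_{\xi^j})-\zeta'
\ge\alpha\,\ell(\sigma^*,\xi^j)-2\zeta'
\ge\alpha\,\OPT(P^*)-\zeta-2\zeta' .
\]
The pair $(\sigma^t,\xi)$ that we select has at least this value of $\ell$. Moreover,
\[
f(\sigma^t|P^*)\ge\ell(\sigma^t,\xi^*)-\zeta\ge\ell(\sigma^t,\xi)-\Ot(d)\,\|a_t\|_{V_t^{-1}}-\zeta .
\]
So the $\alpha$-regret of the period is at most $\Ot(d)\min\{1,\|a_t\|_{V_t^{-1}}\}+2\zeta+2\zeta'$. By Lemma~\ref{lem:ridge} and Cauchy--Schwarz, the sum over $t$ is $\Ot(d^{3/2}\sqrt T)$. All the failure events together add $O(1)$.

\paragraph{Running time and minimization.}
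We need $b_\sigma$ and $a_\sigma$ only for the at most $JT$ policies returned by $\ALG$. Their coordinates are expectations of $[-2,2]$-valued functions under $P_0$. We estimate them by simulation, so that with probability $1-1/T$ each $\ell(\sigma,\xi)$ is off by at most $1/T$ at $\xi^*$ and at the points $\xi^j$ bounded above. Polynomially many samples suffice, by Hoeffding's inequality. Lemma~\ref{lem:ridge} applies to the estimated features with $|e_t|\le\zeta+1/T$, so the bound is unchanged. For the same reason, $\ALG$ may have additive error $1/T$ and failure probability $T^{-3}$.

For minimization, select the smallest $\ell(\sigma_j,\xi^j)$ and reverse the inequalities. The errors in the comparison with $\sigma^*$ are then multiplied by $\alpha$. This proves Theorem~\ref{thm:eff}.

\section{Handling Decaying Correlations}\label{sec:decay}

We now prove Theorem~\ref{thm:decay}. Here the individual probes are used throughout the run. Fix constants $k$ and $B$; the hidden constants and powers of the logarithm may depend on them. We assume the following.
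\begin{itemize}
\item \emph{Polynomial growth.} Every ball of radius $r\ge1$ in the graph has at most $(2r)^B$ vertices.
\item \emph{Bounded interactions.} For $x\in[k]^n$, $p_\theta(x)\propto\exp\big(\sum_i\theta_i(x_i)+\sum_{\text{edges }ij}\theta_{ij}(x_i,x_j)\big)$. All parameters lie in $[-B,B]$, and they are normalized to be zero when an argument equals $1$.
\item \emph{Strong spatial mixing.} Fix a distribution in $\M$, an item $i$ and a set of other items. If two assignments to this set agree within distance $r$ of $i$, then the two conditional laws of $X_i$ are within $Be^{-r/B}$ in total variation.
\end{itemize}
Examples are Markov chains whose probabilities are bounded away from zero, and high-temperature Ising models on grids.

\paragraph{Sampling.}
Every conditional probability of a single item is at least a positive constant. So is the probability of any assignment to an item and its neighbors. Each parameter is a signed sum of at most four logarithms of probabilities of the latter kind. Indeed, $\theta_i(a)$ is the log-odds of $X_i=a$ against $X_i=1$ when all neighbors equal $1$. These log-odds increase by $\theta_{ij}(a,a')$ when neighbor $j$ is changed to $a'$. By Hoeffding's inequality, $\lceil\sqrt T\rceil$ revealing periods therefore give $\theta^0$ with
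\[
\|\theta^0-\theta^*\|_\infty\le\tau=\Ot(T^{-1/4})
\]
with probability $1-1/T$. Condition on this outcome. Let $\Theta$ be the set of parameters in the model within distance $\tau$ of $\theta^0$ in this norm.

\paragraph{Linearizing one probe.}
Choose $r=O(\log T)$ with $Be^{-r/B}\le1/T$. Let $H$ denote the observations made in a period before item $i$ is probed. Let $F_\theta(i,j,H)$ be the probability of $X_i=j$ given the part of $H$ within distance $r$ of $i$, and given that all items farther away equal $1$. Averaging over the unobserved distant items and using spatial mixing gives
\[
|P_\theta(X_i=j\mid H)-F_\theta(i,j,H)|\le1/T\qquad\text{for }\theta\in\Theta .
\]
The function $F_\theta$ depends on a set of $s=\Ot(1)$ parameters that is determined by $i$. Its first and second partial derivatives are joint central moments of indicator variables, so they have absolute value at most $1$ everywhere. Let $b$ and $a\in\R^s$ be its value and gradient at $\theta^0$. By Taylor's theorem, for all $\theta\in\Theta$,
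\begin{equation}\label{eq:local}
|P_\theta(X_i=j\mid H)-b-\ip{a}{\theta-\theta^0}|\le\zeta:=1/T+s^2\tau^2=\Ot(T^{-1/2}).
\end{equation}

\paragraph{The algorithm.}
For each pair $(i,j)$, run the regression of Lemma~\ref{lem:ridge} with these features and the response $\1[X_i=j]$. In periods where $i$ is not probed, use zero features and response. Denote the features and matrices by $a_t^{ij}$ and $V_t^{ij}$. With $\delta=1/(nkT)$, the confidence radius is $\beta=\Ot(1)$.

Let $\Theta_t$ consist of the $\theta\in\Theta$ for which the relevant coordinates of $\theta-\theta^0$ lie in all $nk$ confidence ellipsoids. With probability $1-1/T$, we have $\theta^*\in\Theta_t$ for all $t$. In period $t$, choose $(\sigma^t,\theta^t)\in\cC\times\Theta_t$ that maximizes $f(\sigma|P_\theta)$ to within $1/T$, and run $\sigma^t$.

\paragraph{Overall regret.}
Suppose that $\theta^*\in\Theta_t$. Let $K_t$ be the $\KL$ divergence between the laws of the observations of $\sigma^t$ under $P^*$ and under $P_{\theta^t}$. By optimism and Pinsker's inequality, the regret of the period is at most $1/T+\sqrt{K_t}$.

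Write $w_t^{ij}=\min\{1,\|a_t^{ij}\|_{(V_t^{ij})^{-1}}\}$. By \eqref{eq:local}, the conditional probabilities of $X_i=j$ under the two distributions differ by at most $2\beta w_t^{ij}+2\zeta$. These probabilities are bounded below by a constant. So the chain rule and $\KL\le\chi^2$ give
\[
K_t\le O(1)\cdot\E_t\sum_{i,j}\big(\beta^2(w_t^{ij})^2+\zeta^2\big),
\]
where $\E_t$ is the expectation over the true input of period $t$. By Lemma~\ref{lem:ridge}, $\sum_t(w_t^{ij})^2=\Ot(1)$ on every run. Also $\zeta^2T=\Ot(1)$. Hence $\E\sum_tK_t\,\1[\theta^*\in\Theta_t]=\Ot(n)$. Cauchy--Schwarz gives regret $\Ot(\sqrt{nT})$, which proves Theorem~\ref{thm:decay}.

\section{Applications}\label{sec:apps}

Table~\ref{tab:apps} lists some consequences. Each bound is to be multiplied by the range of the objective.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Application & Model & $\alpha$ & $\alpha$-Regret & Poly.\ time\\\hline
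Pandora's box, prophet inequality & pairwise field & $1$ & $\Ot(n^2k^2\sqrt T)$ & not claimed\\
Covering knapsack & pairwise field & $1$ & $\Ot(n^2k^2\sqrt T)$ & not claimed\\\hline
Series testing & Bayesian network & $4$ & $\Ot(d^{3/2}\sqrt T)$ & yes\\
Submodular cover & $d$ scenarios & $O(\log(2dQ))$ & $\Ot(\alpha d^{3/2}\sqrt T)$ & yes\\\hline
\end{tabular}
\caption{Regret bounds. The graph and strengths of the pairwise field are unknown and arbitrary.}\label{tab:apps}
\end{table}

\subsection{Pandora's Box, Prophet Inequality and Covering Knapsack}
In each of these problems a feasible policy can see all items. So Theorem~\ref{thm:exp} applies with $d\le n^2k^2$. The benchmark is the optimal fully adaptive policy, which knows the correlations and exploits them. The same bound holds for prophet inequalities under any downward-closed constraint in which all singletons are feasible.

\subsection{Series Testing}
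An optimal policy stops at the first failure, so it is an ordering of the tests. For an explicit list of scenarios, finding the best ordering is the pipelined set cover problem, for which the greedy algorithm is a $4$-approximation \citep{MBMW05}. Given a Bayesian network, we run this algorithm on polynomially many simulated samples. Hoeffding's inequality and a union bound over the $n!$ orderings give additive error $1/T$ with failure probability $T^{-3}$. Testing all components is feasible, so Theorem~\ref{thm:eff} applies.

\subsection{Stochastic Submodular Cover}
We are given an integer-valued monotone submodular function with maximum value $Q$. A scenario specifies which items are active, and the active items of each scenario reach the value $Q$. We select items until this value is reached, at minimum expected cost. For $d$ explicit scenarios, \citet{NKN20} give an $O(\log(2dQ))$-approximation to the optimal adaptive policy. If the observations contradict all listed scenarios, we let the policy select all remaining items. It is then feasible on every input, and Theorem~\ref{thm:eff} applies.

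\section{Conclusion}
Given a revealing policy, $\sqrt T$ regret for all stochastic problems is governed by how well the model can be linearized locally. Independence is not needed. Several questions remain.

\paragraph{Efficient optimal rates.}
For tree-structured models, Theorem~\ref{thm:eff} is a factor $\sqrt d$ above the optimal rate. We do not know whether this loss is necessary with an approximation algorithm, or whether Theorem~\ref{thm:decay} has an efficient version.

\paragraph{Fixed items.}
The converse in Theorem~\ref{thm:main} adds auxiliary items to the problem. A model that is not flat may still be easy when only prescribed items can be probed. A geometric criterion for that setting would be useful for latent variable models.

\paragraph{Correlation decay on general graphs.}
Our proof of Theorem~\ref{thm:decay} needs small balls. Does the rate $\sqrt{nT}$ hold at high temperature on every graph of bounded degree?

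{\small
\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem[Agarwal et~al.(2023)]{AGNZ} A.~Agarwal, R.~Ghuge, V.~Nagarajan and Z.~Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427. Preliminary version in FOCS 2024.
\bibitem[Agrawal and Goyal(2013)]{AG13} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
\bibitem[Awerbuch and Kleinberg(2008)]{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Baraud et~al.(2017)]{BBS17} Y.~Baraud, L.~Birg\'e and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 2017.
\bibitem[Boucheron et~al.(2005)]{BBL05} S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 2005.
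\bibitem[Brustle et~al.(2020)]{BCD20} J.~Brustle, Y.~Cai and C.~Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. EC, 2020.
\bibitem[Chawla et~al.(2020)]{CGTTZ20} S.~Chawla, E.~Gergatsouli, Y.~Teng, C.~Tzamos and R.~Zhang. Pandora's box with correlations: learning and approximation. FOCS, 2020.
\bibitem[Dani et~al.(2008)]{DHK08} V.~Dani, T.~Hayes and S.~Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
\bibitem[Foster et~al.(2021)]{FKQR21} D.~Foster, S.~Kakade, J.~Qian and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
\bibitem[Gergatsouli and Tzamos(2022)]{GT22} E.~Gergatsouli and C.~Tzamos. Online learning for min sum set cover and Pandora's box. ICML, 2022.
\bibitem[Goldberg and Jerrum(1995)]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 1995.
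\bibitem[Harada et~al.(2026)]{HKS26} T.~Harada, Y.~Kawase and H.~Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.
\bibitem[Hu and Ghuge(2026)]{HG26} T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
\bibitem[Kilian(1988)]{Kil88} J.~Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
\bibitem[Kveton et~al.(2015)]{KWAS15} B.~Kveton, Z.~Wen, A.~Ashkan and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
\bibitem[Lattimore et~al.(2020)]{LSW20} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem[Liu and Wang(2023)]{LW23} C.~Liu and Y.-X.~Wang. Global optimization with parametric function approximation. ICML, 2023.
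\bibitem[Liu et~al.(2025)]{Liu25} J.~Liu, Z.~Chen, K.~Wang, H.~Luo and L.~Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. NeurIPS, 2025.
\bibitem[Livanos et~al.(2024)]{LPS24} V.~Livanos, K.~Patton and S.~Singla. Improved mechanisms and prophet inequalities for graphical dependencies. EC, 2024.
\bibitem[Munagala et~al.(2005)]{MBMW05} K.~Munagala, S.~Babu, R.~Motwani and J.~Widom. The pipelined set cover problem. ICDT, 2005.
\bibitem[Navidi et~al.(2020)]{NKN20} F.~Navidi, P.~Kambadur and V.~Nagarajan. Adaptive submodular ranking and routing. \emph{Oper. Res.}, 2020.
\bibitem[Osband and Van~Roy(2014)]{OVR14} I.~Osband and B.~Van~Roy. Near-optimal reinforcement learning in factored MDPs. NeurIPS, 2014.
\bibitem[Pensia et~al.(2024)]{PJL24} A.~Pensia, V.~Jog and P.-L.~Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inf. Theory}, 2024.
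\bibitem[Russo and Van~Roy(2013)]{RVR13} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem[Zhuo and Nagarajan(2026)]{ZN26} Z.~Zhuo and V.~Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
\end{thebibliography}}

\appendix
\section{Lower Bounds}\label{app:lower}

The remaining lower bounds use one construction, in which correlation reduces semi-bandit feedback to a single bit.

\paragraph{The masked chain.}
Let $z_{l,b}\in\{\pm1\}$ be random signs, for $l\in[N]$ and $b\in\{0,1\}$. Let $s_0=s_N=1$, and let $s_1,\ldots,s_{N-1}$ be uniform signs independent of each other and of $z$. The $n=3N$ items are
\[
H_l=(s_{l-1},s_l,z_{l,0},z_{l,1})\qquad\text{and}\qquad Y_{l,b}=s_{l-1}s_l\,z_{l,b}.
\]
When the signs $z_{l,b}$ are independent, the items $H_l$ form a Markov chain and each $Y_{l,b}$ is a leaf attached to $H_l$. So the distribution is tree-structured, and each item has at most $16$ values.

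The revealing policy probes everything and earns $0$. For $j\in\{0,1\}^N$, arm $j$ probes $Y_{l,j_l}$ for every $l$. The product of its observations is $\chi_j=\prod_lz_{l,j_l}$, and it earns $(1+\chi_j)/2$. The vector $(s_{l-1}s_l)_l$ is uniform among sign vectors with product $1$. Hence, given $\chi_j$, the observation of arm $j$ is uniform among sign vectors with product $\chi_j$, whatever the distribution of $z$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:exp}]
Let $N=\lfloor d/2\rfloor$. Let $\M$ consist of the distributions in which the signs $z_{l,b}$ are independent and nondegenerate. This is an exponential family of dimension $2N$. Suppose that an algorithm has regret at most $R>0$ throughout $\M$, and set
\[
\eta=\min\Big\{1,\ \frac{N}{2\sqrt T},\ \sqrt{\frac{N}{32R}}\Big\}.
\]
For $\theta\in\{0,1\}^N$, let $z_{l,b}$ have mean $e^{-1/N}$ if $b=\theta_l$, and mean $e^{-(1+\eta)/N}$ otherwise. If $j$ differs from $\theta$ in $r$ coordinates, then $\E\chi_j=e^{-1-\eta r/N}$. So arm $j$ has regret at least $\eta r/(15N)$ per period. The revealing policy has regret at least $1/2$ per period, so it is used at most $2R$ times in expectation.

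Now flip one coordinate of $\theta$. The $\KL$ divergence between signs with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. So one play of an arm contributes at most $\eta^2/N^2$. One revealing period contributes at most $4\eta^2/N$, because two means change by at most $\eta/N$ and $1-e^{-2/N}\ge1/(2N)$. The divergence between the two runs is therefore at most
\[
T\eta^2/N^2+8R\eta^2/N\le1/2 ,
\]
and their total variation distance is at most $1/2$.

Say that a period \emph{errs at $l$} unless it plays an arm with $j_l=\theta_l$. For uniformly random $\theta$, each period errs at each $l$ with probability at least $1/4$. The regret of a period is at least $\eta/(15N)$ times its number of errors. Hence $R\ge\eta T/60$. The three possible values of $\eta$ give $R=\Omega(\min\{T,\ N\sqrt T,\ N^{1/3}T^{2/3}\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
Fix an integer $r$ with $3r\delta>a$, and let $N$ be large. Keep the revealing policy and only the $K=\binom Nr$ arms with exactly $r$ ones. Let $T=K^3$ and $\Delta=1/(32K)$.

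Set all $z_{l,0}=1$. Under $P$, the signs $z_{l,1}$ are independent and uniform. For an arm $i$, obtain $P_i$ from $P$ by fixing $z_{l,1}=1$ whenever $i_l=1$. Let $Q_i=(1-2\Delta)P+2\Delta P_i$, which is a mixture of two tree-structured distributions.

All arms have the same number of ones, so $\E_{Q_i}\chi_j=2\Delta\,\1[i=j]$, while $\E_P\chi_j=0$. Also $h^2(P,Q_i)\le\chi^2(Q_i\|P)\le2^{r+2}\Delta^2$. Lemma~\ref{lem:needle} gives regret $\Omega(2^{-r}T^{2/3})$. Since $T^\delta=\Theta(N^{3r\delta})$ grows faster than $n^a$, this is not $O(n^aT^{2/3-\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
Remove the revealing policy and keep all $2^N$ arms. Choose $\theta\in\{0,1\}^N$ uniformly. Let $z_{l,\theta_l}=1$ for all $l$, and let the other signs be independent and uniform. Arm $\theta$ always earns $1$. Every other arm has mean $1/2$, and its observation is a uniform sign vector.

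Until it plays arm $\theta$, the algorithm therefore sees only uniform vectors. With probability at least $1/2$, it does not play that arm in the first $\min\{T,2^{N-1}\}$ periods. Its expected regret is at least $\min\{T,2^{N-1}\}/4$.
\end{proof}

\end{document}
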